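# Local Learning of Gaussian Vector Fields: Conservation Laws and Worst-Case Receptive Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Incompressible flows and electrostatic fields obey conservation laws, while the convolutional models used to infer them look only at a neighbourhood of each target. We ask how large this receptive field must be to match the posterior of an equivariant Gaussian vector field on $\mathbb R^n$, $n\ge2$, on every set of $N$ noisy observations. For pointwise prediction under a family of Matérn-type priors there is a sharp threshold: a radius independent of $N$ suffices at every accuracy if and only if the longitudinal and transverse smoothness differ by at most one. Beyond the threshold the radius grows polynomially, and for divergence-free or curl-free priors its order is exactly $N^{1/3}$. For linear statistics of several targets, $N^{1/3}$ is the exact order for every nonzero equivariant divergence-free or curl-free kernel with sufficiently fast polynomial decay, whereas the diagonal RBF kernel needs only a polylogarithmic radius. Finally, under constrained Matérn-type priors of smoothness above two, every Steerable Conditional Neural Process with a finite receptive field has, on some context, an excess error bounded below by a constant independent of its architecture.

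## 1. Introduction

Many fields in physics satisfy a differential constraint. The velocity of an incompressible fluid has no divergence, and an electrostatic field has no curl. These constraints are local, but their consequences are not. Whether water can enter a pipe depends on whether the other end is open, however long the pipe is.

Holderrieth, Hutchinson and Teh (2021) proposed two ways to infer such fields from scattered data. Equivariant Gaussian processes (GPs) compute the posterior exactly. Steerable Conditional Neural Processes (SteerCNPs) learn it with a convolutional decoder, so that a model trained on a small region can be run on a larger one. Their benchmark compares the two on diagonal, divergence-free and curl-free kernels.

Their representation theorem allows the decoder to be any equivariant map. A convolutional decoder is also *local*, and symmetry gives no reason for a posterior to be local. So we ask: for which equivariant priors can a local model match the posterior on all contexts, and how large must its receptive field be?

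We prove three results.

1. For the Matérn vector priors of Section 2, a bounded receptive field suffices at every accuracy exactly when the longitudinal and transverse smoothness differ by at most one. Under an exact conservation law, the worst-case radius for $N$ observations has order $N^{1/3}$ in every dimension $n\geq 2$.
2. For linear statistics of several targets, a radius of order $N^{1/3}$ suffices for every kernel with fast enough decay. Every such equivariant kernel that is nonzero and divergence-free or curl-free attains this order. This separates the three benchmark kernels exponentially.
3. For constrained Matérn priors of smoothness above two, the worst-case loss is a fixed amount of squared error, and of log-likelihood, at a single noisy target. It can be made arbitrarily small with a bounded receptive field if the potential of the field is observed as well.

## 2. Constraining Fields

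Let $n\ge2$ and let $F:\mathbb R^n\to\mathbb R^n$ be a centred stationary Gaussian field with kernel $K(x)=\int e^{i\xi\cdot x}S(\xi)\,d\xi$. The kernel is *equivariant* if $K(hx)=hK(x)h^T$ for all $h\in O(n)$. Equivalently,

$$S(\xi)=S_L(\xi)\,\Pi_\xi+S_T(\xi)\,(I-\Pi_\xi),\qquad \Pi_\xi=\xi\xi^T/|\xi|^2,$$

with radial *longitudinal* and *transverse* spectra $S_L,S_T$. We call $K$ divergence-free if $S_L=0$ and curl-free if $S_T=0$. A radial scalar kernel $k$ gives three examples.

1. The **diagonal kernel** $kI$ describes independent components.
2. The **curl-free kernel** $-\nabla\nabla^Tk$ describes $F=\nabla\varphi$ with $\varphi\sim\mathcal{GP}(0,k)$.
3. The **divergence-free kernel** $(\nabla\nabla^T-\Delta I)k$ describes $F=\operatorname{div}\Psi$, where $\Psi$ is antisymmetric with independent $\mathcal{GP}(0,k)$ entries above the diagonal.

We call $\varphi$ and $\Psi$ *potentials*. The benchmark of Holderrieth et al. takes $k$ to be the RBF kernel. To vary the smoothness we use the following class, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

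**Definition 1.** A scalar kernel is of *Matérn type with smoothness* $\mu>0$ if its spectral density $a$ is smooth and radial, $a\asymp\langle\xi\rangle^{-2\mu-n}$, and each derivative of $a$ is bounded in absolute value by a constant times $a$. A *Matérn vector prior* has kernel

$$K=k_0I-\nabla\nabla^Tk_1+(\nabla\nabla^T-\Delta I)k_2,$$

where $k_0,k_1,k_2$ are of Matérn type with smoothness $\nu_0,\ \nu_1+1,\ \nu_2+1$ and all $\nu_i>0$. A term may be omitted, in which case its $\nu_i$ is $\infty$. We require that the first term is present or that $K$ consists of a single term.

The usual Matérn kernels are of Matérn type. So are their products with nonzero, smooth, radial, compactly supported positive definite functions. Our results therefore include priors whose values at distance greater than one are independent.

The longitudinal and transverse smoothness are $\nu_L=\min(\nu_0,\nu_1)$ and $\nu_T=\min(\nu_0,\nu_2)$. We set

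$$\nu=\min(\nu_L,\nu_T),\qquad \gamma=|\nu_L-\nu_T|\in[0,\infty].$$

A diagonal kernel has $\gamma=0$. The value $\gamma=\infty$ means that the prior is divergence-free or curl-free.

## 3. Local Stochastic Process Models

An observation at $x$ is $Y_x=F(x)+\epsilon_x$ with independent noise $\epsilon_x\sim\mathcal N(0,\sigma^2I)$, where $\sigma>0$ is fixed. A context consists of observations $Y_X$ at a finite list $X$ of locations. We allow repeated locations with fresh noise. By continuity, our lower bounds also hold for distinct locations.

Let $U$ be a quantity to be predicted at a finite set $T$ of target locations, and let $X_R$ be the part of $X$ within distance $R$ of $T$. A model has *receptive field* $R$ if its prediction depends on the context only through $(X_R,Y_{X_R})$. For $U$ jointly Gaussian with the data, define the *gap*

$$\Gamma_R(U;X)=\frac12\log\frac{\det\operatorname{Cov}(U\mid Y_{X_R})}{\det\operatorname{Cov}(U\mid Y_X)}.$$

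**Proposition 1.** *For every model with receptive field $R$, the expected log-likelihood of $U$ lies at least $\Gamma_R(U;X)$ below that of the posterior. The posterior given $Y_{X_R}$ attains this bound, and it is equivariant if $K$ is.*

All proofs are in Appendix B. Proposition 1 says that the gap is the exact price of locality, whatever the width, depth or training of the model. We consider two radii.

- $R_{\rm point}(N,\varepsilon)$ is the infimum of all $R$ with $\Gamma_R(F(z);X)\le\varepsilon$ for all $z$ and all $|X|\le N$.
- $R_{\rm joint}(N,\varepsilon)$ is the infimum of all $R$ with $\Gamma_R(U;X)\le\varepsilon$ whenever $|X|+|T|\le N$ and $U=\sum_{z\in T}c_z\cdot Y_z$ is a nonzero linear statistic of new observations.

The first concerns the marginals predicted by a conditional neural process. The second concerns models that also predict dependencies, and a lower bound for it applies to their joint log-likelihood as well.

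## 4. Locality of Equivariant Gaussian Processes

Constants in $\lesssim$ and $\asymp$ may depend on the prior and on $\sigma$.

**Theorem 1.** *For every Matérn vector prior there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$ and all large $N$.*

1. *If $\gamma\le1$, then $R_{\rm point}(N,\varepsilon)\lesssim\varepsilon^{-1}$.*
2. *If $1<\gamma<\infty$, then*
$$N^{\frac{\gamma-1}{3\gamma+2\nu}}\lesssim R_{\rm point}(N,\varepsilon)\lesssim\varepsilon^{-1}N^{\frac{\gamma-1}{3\gamma+2\nu-1}}.$$
3. *If $\gamma=\infty$, then $N^{1/3}\lesssim R_{\rm point}(N,\varepsilon)\lesssim\varepsilon^{-1}N^{1/3}$.*

The mechanism is easiest to see for a divergence-free field. Put the observations on the *wall* of a tube of length $2R$ and on a *lid* that closes its far end. The flux through the open end equals the flux through wall and lid, which $N$ observations measure with variance of order $R^2/N$. Without the lid, a flow inside the tube goes unnoticed, and a variance of order $1/R$ remains. So the lid matters as long as $R^3\ll N$.

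If $\gamma$ is finite, the tube leaks, and a tube of radius $\delta$ loses its flux over a length of order $\delta^{1-\gamma}$. Thin tubes reach arbitrarily far precisely when $\gamma>1$.

For joint predictions, the exponent $1/3$ needs no assumption on smoothness.

**Theorem 2.** *Fix $\varepsilon>0$ and let constants depend on it. As $N\to\infty$:*

1. *Every matrix-valued kernel, stationary or not, with $\|K(x,x')\|\lesssim(1+|x-x'|)^{-\lambda}$ for some $\lambda>3$ has $R_{\rm joint}(N,\varepsilon)\lesssim N^{1/3}$.*
2. *Every nonzero, continuous, integrable, equivariant kernel that is divergence-free or curl-free has $R_{\rm joint}(N,\varepsilon)\gtrsim N^{1/3}$. The targets can be taken in the unit ball.*
3. *The diagonal RBF kernel has $R_{\rm joint}(N,\varepsilon)\lesssim(\log N)^{3/2}$.*

All three benchmark kernels have Gaussian tails. Yet the two constrained ones need the largest order of receptive field that any rapidly decaying kernel can need.

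## 5. Steerable Conditional Neural Processes

The gap compares variances on a relative scale, so it can be large when both are small. A SteerCNP is trained on single noisy targets, where only absolute errors matter. The obstruction survives in this setting. Write $m_X(z)=\mathbb E[F(z)\mid Y_X]$.

**Theorem 3.** *For every Matérn vector prior with $\gamma=\infty$ and $\nu>2$ there is $c>0$ with the following property. For all large $N$ and all $R\le cN^{1/3}$, there are a target $z$ and locations $X$ with $|X|\le N$ such that*

$$\Gamma_R(Y_z;X)\ge c\qquad\text{and}\qquad\mathbb E\,|m_X(z)-m_{X_R}(z)|^2\ge c.$$

### 5.1 Decoder

Consider a SteerCNP with $L$ convolutional layers whose filters, encoder kernel and smoothing kernel are supported in a ball of radius $r$. Its receptive field is at most $(L+2)r$. Under the priors of Theorem 3, it needs $(L+2)r\gtrsim N^{1/3}$ to come within $c$ of the posterior on all contexts of size $N$. No fixed network of this kind does so for all $N$.

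The theorem also restricts models whose kernels have tails. For any mean predictor $\hat m$, it gives

$$\|\hat m_X(z)-m_X(z)\|_{L^2}+\|\hat m_X(z)-\hat m_{X_R}(z)\|_{L^2}\ge\sqrt c,$$

because $m_{X_R}(z)$ is the best approximation of $m_X(z)$ by a function of $Y_{X_R}$. An accurate model must therefore react by a fixed amount to observations at distance of order $N^{1/3}$.

### 5.2 Input Features

Adding the potential to the input removes the obstruction.

**Proposition 2.** *Take a Matérn vector prior with $\gamma=\infty$. Suppose that each observation also reports the potential at its location, with independent Gaussian noise of variance $\sigma^2$. Then $R_{\rm point}(N,\varepsilon)\lesssim\varepsilon^{-1}$ for all $N$ and $0<\varepsilon\le1$.*

In the geostrophic approximation, pressure is proportional to the stream function of the wind. This suggests a reason to supply both, as the weather experiment of Holderrieth et al. does.

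## 6. Related Work

**Neural processes.** Conditional neural processes (Garnelo et al., 2018) were made convolutional by Gordon et al. (2020) and steerable by Holderrieth et al. (2021). Foong et al. (2020) and Bruinsma et al. (2023) obtain joint predictions from convolutional models. Closest to our question, Young (2026) bounds the depth that a convolutional model needs for GP posteriors on regular grids, and leaves the cost of irregular contexts open. We bound the receptive field over all contexts.

**Screening.** The tendency of nearby observations to make distant ones redundant is called the screening effect, and it underlies the approximation of Vecchia (1988). Stein (2002, 2011) studies it for scalar fields as observations approach the target, and relates it to slow variation of the spectral density. Schäfer et al. (2021) prove exponential screening for Green's functions of elliptic operators and well-spread locations. Chen et al. (2025) include derivative measurements alongside function values, which is close in spirit to Proposition 2.

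For compactly supported kernels, the bound of Demko et al. (1984) gives a decay length of the order of the square root of the condition number, which can be $N^{1/2}$. Theorem 2 lowers the exponent to $1/3$ and shows that this is optimal.

**Constrained fields.** The constrained kernels go back to Narcowich and Ward (1994) and Macêdo and Castro (2010). In data assimilation, localisation is known to disturb physical balance, and Kepert (2009) localises the potentials instead. Our upper bound in Theorem 1 does this at high frequencies only. Our lower bounds are inspired by Heywood (1976), who found that the flux through an aperture is a degree of freedom that no-slip conditions do not fix. We also use Maurey's sampling argument (Pisier, 1981) and a matrix form of the IMS localisation formula (see Simon, 1983).

## 7. Limitations and Future Work

Our lower bounds use specially arranged contexts and say nothing about uniformly scattered ones. Our upper bounds concern the information available to a local model, not whether training finds that model. All priors considered are Gaussian.

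For $1<\gamma<\infty$, the two exponents in Theorem 1 do not match. That theorem also omits the sum of a curl-free and a divergence-free kernel without a diagonal term. We do not know whether Theorem 3 holds with exponent $1/3$ for $\nu\le2$ or for the RBF-based kernels. For the latter, our sharp result is Theorem 2.

## 8. Conclusion

An invariant prior with short-range correlations need not have a uniformly local posterior. Among Matérn vector priors, uniform locality holds exactly up to a smoothness difference of one. Under an exact conservation law, the worst-case receptive field grows like the cube root of the number of observations. Whether a convolutional model can transfer to larger contexts therefore depends on the constraints that the field satisfies and on which features are observed.

## Appendix A. Basics for Gaussian Conditioning

### A.1 Norms

We write $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space of $K$. For a scalar kernel with spectral density $a$, it is a constant multiple of $\|a^{-1/2}\hat f\|_{L^2}$. For Matérn type with smoothness $\mu$, it is equivalent to the Sobolev norm of $H^{\mu+n/2}$.

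For a Matérn vector prior, put $s=\nu+n/2$. Since $F$ is a sum of linear images of independent fields,

$$\|u\|_K^2=\min\Big\{\|v\|_{k_0}^2+\|\varphi\|_{k_1}^2+\sum_{i<j}\|\Psi_{ij}\|_{k_2}^2:\ u=v+\nabla\varphi+\operatorname{div}\Psi\Big\},\tag{1}$$

with omitted terms set to zero. If $\gamma<\infty$, then $S\gtrsim\langle\xi\rangle^{-2(s+\gamma)}I$, so

$$\|u\|_K\lesssim\|u\|_{H^{s+\gamma}}.\tag{2}$$

For a compactly supported vector measure $w$, let $\|w\|$ be its total variation and put $\langle w,F\rangle=\int F\cdot dw$. For any equivariant kernel,

$$\operatorname{Var}\langle w,F\rangle=\int\hat w^*S\hat w\,d\xi.\tag{3}$$

The measure giving the flux through the boundary of a bounded Lipschitz domain has $\hat w\parallel\xi$. The measure giving the circulation along a closed polygon has $\hat w\perp\xi$. Hence these statistics vanish almost surely for divergence-free and curl-free kernels respectively.

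### A.2 Four Lemmas

A *statistic* $\ell$ is an $L^2$ limit of linear combinations of values of $F$. It acts continuously on the Hilbert space of $K$, and we write $\ell(u)$ for this action. We abbreviate $\operatorname{sd}(\ell\mid X)=\operatorname{Var}(\ell\mid Y_X)^{1/2}$. This is a seminorm in $\ell$, bounded by $\operatorname{sd}(\ell)$.

**Lemma 1.** *Let $\|u\|_X^2=\|u\|_K^2+\sigma^{-2}\sum_{x\in X}|u(x)|^2$. Then*

$$\operatorname{sd}(\ell\mid X)=\min_c\operatorname{sd}\Big(\ell-\sum_xc_x\cdot Y_x\Big)=\sup_{u\ne0}\frac{|\ell(u)|}{\|u\|_X}.$$

*Proof.* The first equality is Gaussian conditioning. Put $\ell_c=\ell-\sum c_x\cdot F(x)$. By Cauchy–Schwarz,

$$|\ell(u)|=\Big|\ell_c(u)+\sum c_x\cdot u(x)\Big|\le\big(\operatorname{Var}\ell_c+\sigma^2|c|^2\big)^{1/2}\|u\|_X.$$

For the optimal $c$, the representer $u$ of $\ell_c$ satisfies $u(x)=\sigma^2c_x$ and gives equality. ∎

**Lemma 2.** *For each $M\ge1$ there is a list $X$ of $M$ points in $\operatorname{supp}w$ with $\operatorname{sd}(\langle w,F\rangle\mid X)\lesssim\|w\|/\sqrt M$.*

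*Proof.* Write $dw=e\,d|w|$ with $|e|=1$, and draw the points independently from $|w|/\|w\|$. Given $F$, the estimator $\|w\|M^{-1}\sum e(x)\cdot Y_x$ is unbiased. Its mean squared error is at most $(\operatorname{tr}K(0)+\sigma^2)\|w\|^2/M$. Some choice of points does at least as well as the average. ∎

**Lemma 3.** *Let $X=X_0\cup X_1$, and let $z_1,\dots,z_k$ be at distance greater than $R$ from $X_1$. Let $W_j$ be the average of $M$ new observations at $z_j$, and let $\hat\ell=\sum c_j\cdot W_j$. Suppose that for some $\tau>0$,*

$$\operatorname{sd}(\ell\mid X_0)\ge\tau,\qquad\operatorname{sd}(\ell\mid X)\le\tau/10,\qquad\operatorname{sd}(\ell-\hat\ell)\le\tau/10.$$

*Then there are $j$ and $X'$ with $|X'|\le|X|+kM$ and $\Gamma_R(F(z_j);X')\ge\Gamma_R(W_j;X')\ge1/k$.*

*Proof.* We have $\operatorname{sd}(\hat\ell\mid X_0)\ge4.5\operatorname{sd}(\hat\ell\mid X)$. So the conditional mutual information $I(W_1,\dots,W_k;Y_{X_1}\mid Y_{X_0})$ is at least $\log4.5>1$. By the chain rule, some $j$ satisfies

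$$I(W_j;Y_{X_1}\mid Y_{X_0},W_1,\dots,W_{j-1})\ge1/k.$$

Form $X'$ by adding $M$ copies of each of $z_1,\dots,z_{j-1}$ to $X$. Conditioning on these observations is equivalent to conditioning on their averages. The part of $X'$ within distance $R$ of $z_j$ contains no point of $X_1$, so $\Gamma_R(W_j;X')\ge1/k$. The other inequality is data processing, since $W_j$ is $F(z_j)$ plus independent noise. ∎

**Lemma 4.** *For a scalar kernel $k$ of Matérn type there are $C,m$ such that*

$$\|\chi f\|_k\le\big(1+C\|\nabla\chi\|_{C^{2m}}\big)\|f\|_k$$

*for all $\chi\in C_c^\infty$ with $|\chi|\le1$.*

*Proof.* Put $b=a^{-1/2}$, and write $b(\mathrm D)$ for the Fourier multiplier with symbol $b$. We have

$$\frac{b(\xi+\eta)}{b(\xi)}-1=\sum_j\eta_jq_j(\xi,\eta),\qquad q_j(\xi,\eta)=\int_0^1\frac{\partial_jb(\xi+t\eta)}{b(\xi)}\,dt.$$

By Definition 1, there is $m_0$ such that $q_j$ and each of its $\eta$-derivatives are $O(\langle\eta\rangle^{m_0})$, uniformly in $\xi$. Take $2m>m_0+n$. Fourier inversion in $\eta$ gives

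$$q_j(\xi,\eta)=\langle\eta\rangle^{2m}\int e^{i\eta\cdot z}r_j(\xi,z)\,dz,\qquad\sup_\xi|r_j(\xi,z)|\lesssim\langle z\rangle^{-n-1}.$$

Expand $\chi$ in plane waves and put $\chi_j=-i\partial_j(1-\Delta)^m\chi$. On Schwartz functions,

$$b(\mathrm D)\,\chi\,b(\mathrm D)^{-1}-\chi=\sum_j\int\chi_j(\cdot+z)\,r_j(\mathrm D,z)\,dz.$$

The right side has $L^2$ operator norm $\lesssim\max_j\|\chi_j\|_\infty$, and multiplication by $\chi$ has norm at most one. ∎

## Appendix B. Proofs

Fix a smooth nondecreasing step $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\kappa(t)=1-\vartheta(|t|-3R)$.

### B.1 Proof of Proposition 1

Fix the locations. The predictive density of the model is a function of $Y_{X_R}$. By Gibbs' inequality, its expected log-loss is at least the conditional differential entropy $h(U\mid Y_{X_R})$, with equality for the posterior given $Y_{X_R}$. Subtracting $h(U\mid Y_X)$ gives $\Gamma_R$.

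Selecting $X_R$ commutes with isometries. The posterior map of an equivariant kernel is equivariant (Holderrieth et al., 2021, Theorem 1), and hence so is the composition. ∎

### B.2 Proof of Theorem 1: Upper Bounds

Let the target be $0$, let $|X|\le N$, and let $R\ge11$.

**Step 1: A cutoff adapted to the context.** For integers $2\le j\le R-2$, call the shell $\{j\le|x|<j+1\}$ *light* if it contains at most $8N/R$ points of $X$. At least $R/2$ shells are light. Let $\chi(x)$ be the average of $1-\vartheta(|x|-j)$ over the light shells.

Then $0\le\chi\le1$, $\chi=1$ near $0$, and $\chi=0$ for $|x|\ge R-1$. Each derivative of positive order is $O(1/R)$. Every cube of side at most one contains $O(N/R)$ points of $X$ at which $\nabla\chi\ne0$.

**Step 2: Localising a field.** Let $u=v+\nabla\varphi+\operatorname{div}\Psi$ be a minimising decomposition in (1). Put

$$u_\chi=\chi v+\nabla(\chi\varphi)+\operatorname{div}(\chi\Psi)=\chi u+\sum_j(\partial_j\chi)E_j.$$

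The components of $E_j$ are fixed linear combinations of the potentials, so $\|E_j\|_{H^{s+1}}\lesssim\|u\|_K$. By Lemma 4, $\|u_\chi\|_K\le(1+C/R)\|u\|_K$.

For a splitting $E_j=E_j^{\rm lo}+E_j^{\rm hi}$, put $e^{\rm lo}=\sum(\partial_j\chi)E_j^{\rm lo}$, define $e^{\rm hi}$ likewise, and set

$$\tilde u=u_\chi-e^{\rm lo}=\chi u+e^{\rm hi}.$$

This field equals $u$ at $0$ and vanishes for $|x|\geq R$. We use the first expression for its Hilbert norm and the second for its values on $X$. The triangle inequality gives

$$\|\tilde u\|_X\le(1+C/R)\|u\|_{X_R}+\|e^{\rm lo}\|_K+\sigma^{-1}\Big(\sum_{x\in X}|e^{\rm hi}(x)|^2\Big)^{1/2}.\tag{4}$$

**Step 3: Choosing the splitting.** If $\gamma\le1$, take $E_j^{\rm hi}=0$. By (2), $\|e^{\rm lo}\|_K\lesssim R^{-1}\|u\|_K$.

If $\gamma=\infty$, take $E_j^{\rm lo}=0$. The Sobolev embedding, summed over a grid of unit cubes $Q$, gives $\sum_Q\sup_Q|f|^2\lesssim\|f\|_{H^{s+1}}^2$. By Step 1, the last term in (4) is $\lesssim(N/R^3)^{1/2}\|u\|_K$.

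If $1<\gamma<\infty$, let $E_j^{\rm lo}$ be the part with frequencies $|\xi|\le\Lambda$, where $\Lambda\ge1$. By (2),

$$\|e^{\rm lo}\|_K\lesssim R^{-1}\Lambda^{\gamma-1}\|u\|_K.$$

For $f$ with frequencies $|\xi|\ge\Lambda$, rescaling the embedding to cubes of side $1/\Lambda$ gives $\sum_Q\sup_Q|f|^2\lesssim\Lambda^{-2\nu-2}\|f\|^2_{H^{s+1}}$. So the last term in (4) is $\lesssim(N/R^3)^{1/2}\Lambda^{-\nu-1}\|u\|_K$. We take $\Lambda=N^{1/(3\gamma+2\nu-1)}$.

**Step 4: Conclusion.** For $D\ge11$, take $R=D$, $R=DN^{1/3}$ and $R=D\Lambda^{\gamma-1}$ in the three cases respectively. Each time, (4) gives $\|\tilde u\|_X\le(1+C/D)\|u\|_{X_R}$. By Lemma 1,

$$\operatorname{Cov}(F(0)\mid Y_{X_R})\preceq(1+C/D)^2\operator{Cov}(F(0)\mid Y_X).$$

The gap is therefore at most $nC/D$. ∎

### B.3 Proof of Theorem 1: Lower Bounds

Let $\gamma>1$. Differential forms let us treat both constraints at once. If $\nu_L<\nu_T$, identify $F$ with the 1-form $\sum F_i\,dx_i$ and put $p=1$. Otherwise, identify $F$ with its flux form of degree $p=n-1$. In both cases the rougher part of the prior consists of exact forms, and (1) gives

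$$\|dA\|_K\lesssim\|A\|_{H^{s+1}}\tag{5}$$

for $(p-1)$-forms $A$.

An $(n-p)$-form $\omega$ defines a vector measure through $\langle\omega,F\rangle=\int F\wedge\omega$. For $\omega=dg$, this measure is divergence-free in the first case and a gradient in the second. Only the smoother spectrum then contributes to (3), so

$$\operatorname{Var}\langle dg,F\rangle\lesssim\int|\hat g|^2\langle\xi\rangle^{-2(s+\gamma-1)}\,d\xi.\tag{6}$$

For $\gamma=\infty$ this variance is zero.

**Step 1: The cross-section.** There are smooth compactly supported forms $\alpha,\beta$ on $\mathbb R^{n-1}$, of degrees $p-1$ and $n-1-p$, with

$$\operatorname{supp}d\alpha\cap\operatorname{supp}d\beta=\emptyset,\qquad\Big|\int d\alpha\wedge\beta\Big|=1.$$

For $p=1$, let $\alpha$ be a bump function equal to one on a ball. Take smooth probability densities $f_1$, supported in the interior of that ball, and $f_2$, compactly supported away from $\operatorname{supp}\alpha$. As $f_1-f_2$ has integral zero, there is a compactly supported $\beta$ with $d\beta=(f_1-f_2)\,\mathrm{vol}$. For $p=n-1$, exchange the roles of $\alpha$ and $\beta$.

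If $\gamma<\infty$, add to $\beta$ a form supported away from $\operatorname{supp}\alpha$ so that all moments of its coefficients up to order $\lceil s+\gamma\rceil$ vanish. This preserves both properties.

**Step 2: The tube.** Let $R$ be large, let $D\ge1$, and put $q=p+\nu$. Until $D$ is fixed, implicit constants do not depend on it. Define $\delta_0\le\delta\le1$ by

$$\delta=(DR)^{-1/(\gamma-1)}\quad(\delta=1\text{ if }\gamma=\infty),\qquad\delta_0^{2q}=\delta^{2q+1}/R.$$

The tube has radius $\delta$ and narrows to a throat of radius about $\delta_0$ at the origin. Precisely, write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and put

$$r(t)=\delta\,\varrho\Big(\sqrt{\delta_0^2+t^2}\big/\delta\Big),\qquad\Phi(t,y)=y/r(t).$$

Here $\varrho$ is smooth and nondecreasing, equals the identity on $[0,1/2]$, and equals one on $[2,\infty)$. Thus $r=\delta$ for $|t|\ge2\delta$. For $|t|\lesssim\delta$ we have $r\asymp\delta_0+|t|$ and $|r^{(j)}|\lesssim r^{1-j}$.

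Define

$$A=\kappa(t)\,\Phi^*\alpha,\qquad u=dA,\qquad g=\big(\vartheta(t/\delta_0)-\vartheta(t-2R)\big)\Phi^*\beta.$$

Then $dg=\omega_0+\omega_1+\omega_2$, where the throat, wall and lid terms are

$$\begin{aligned}
\omega_0&=\delta_0^{-1}\vartheta'(t/\delta_0)\,dt\wedge\Phi^*\beta,\\
\omega_1&=\big(\vartheta(t/\delta_0)-\vartheta(t-2R)\big)\Phi^*d\beta,\\
\omega_2&=-\vartheta'(t-2R)\,dt\wedge\Phi^*\beta.
\end{aligned}$$

Pulling back a fixed $j$-form by $\Phi$ gives coefficients of size $O(r^{-j})$ on cross-sections of volume $O(r^{n-1})$. Hence

$$\|\omega_0\|\lesssim\delta_0^p,\qquad\|\omega_1\|+\|\omega_2\|\lesssim R\delta^{p-1}.\tag{7}$$

Our statistic is $\ell=\langle\omega_0,F\rangle$.

**Step 3: The wall alone leaves uncertainty.** By Step 1, $u$ vanishes on $\operatorname{supp}\omega_1$. Integrating over cross-sections gives $|\ell(u)|=1$.

To bound $A$, use a dyadic partition of unity in $t$, starting at scale $\delta_0$. For each dyadic scale $\delta_0\le h\lesssim\delta$ we get a piece with coefficients $h^{1-p}f(x/h)$, where $f$ lies in a fixed bounded subset of $C_c^\infty$. Its $H^{s+1}$ norm is $O(h^{-q})$, and these norms sum to $O(\delta_0^{-q})$.

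The remaining piece is supported where $r=\delta$, in a set of volume $O(R\delta^{n-1})$. Its derivatives of order $j$ are $O(\delta^{1-p-j})$. Interpolating between integer orders, its squared $H^{s+1}$ norm is $O(R\delta^{-2q-1})=O(\delta_0^{-2q})$.

By (5) and Lemma 1, there is $c_0>0$ such that

$$\operatorname{sd}(\ell\mid X_0)\ge c_0\delta_0^q\qquad\text{for every list }X_0\text{ in }\operatorname{supp}\omega_1.\tag{8}$$

**Step 4: The lid removes it.** Suppose $\gamma<\infty$. For fixed $t$, the coefficients of $g$ have the form $r^{-(n-1-p)}f(y/r)$. Here $f$ lies in a bounded subset of $C_c^\infty(\mathbb R^{n-1})$ and has vanishing moments up to order $\lceil s+\gamma\rceil-1$.

In (6), bound $\langle\xi\rangle$ below by the modulus of the frequency dual to $y$, and apply Plancherel's theorem in $t$. The vanishing moments make the remaining integral converge at zero. Scaling gives

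$$\operatorname{Var}\langle dg,F\rangle\lesssim\int_0^{2R+1}r^{-2(n-1-p)+(n-1)+2(s+\gamma-1)}\,dt\lesssim R\delta^{2q+2\gamma-1}=D^{-2}\delta_0^{2q}.$$

The final bound also holds for $\gamma=\infty$.

Apply Lemma 2 to $\omega_1$ and $\omega_2$, with $\lceil D^2R^3\delta^{-2\nu-3}\rceil$ points each. Call the lists $X_0$ and $X_1$, and let $X$ be their union. By (7), both errors are $O(D^{-1}\delta_0^q)$. Since $\ell=\langle dg,F\rangle-\langle\omega_1,F\rangle-\langle\omega_2,F\rangle$, we obtain

$$\operatorname{sd}(\ell\mid X)\lesssim D^{-1}\delta_0^q.\tag{9}$$

**Step 5: From the throat to one point.** Partition a cube containing $\operatorname{supp}\omega_0$ into $O(D^n)$ cubes $Q$ of side $h=\delta_0/D$. On each, use Lagrange interpolation on a scaled copy of a fixed grid to replace $\omega_0|_Q$ by a discrete measure. This measure has $O(1)$ atoms, total variation $O(\|\omega_0|_Q\|)$, and the same moments up to order $\lfloor\nu\rfloor$.

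The difference $\mu_Q$ satisfies

$$|\hat\mu_Q(\xi)|\lesssim\|\omega_0|_Q\|\min\big(1,(h|\xi|)^{\lfloor\nu\rfloor+1}\big).$$

As $S\lesssim|\xi|^{-2\nu-n}I$, equation (3) gives $\operatorname{sd}\langle\mu_Q,F\rangle\lesssim\|\omega_0|_Q\|h^\nu$.

Summing over $Q$, we approximate $\ell$ by $\sum_{j\le k}c_j\cdot F(z_j)$, with $k=O(D^n)$ and $\sum|c_j|\lesssim\delta_0^p$. Replace each $F(z_j)$ by the average of $M=\lceil D^2\delta_0^{-2\nu}\rceil$ new observations. The resulting $\hat\ell$ satisfies

$$\operatorname{sd}(\ell-\hat\ell)\lesssim(D^{-\nu}+D^{-1})\,\delta_0^q.\tag{10}$$

Now fix $D$ so large that (8)–(10) give the hypotheses of Lemma 3 with $\tau=c_0\delta_0^q$. The points $z_j$ are within $O(1)$ of the origin, while $X_1$ lies in $\{t\ge2R\}$. So for every large $R$, some context has a pointwise gap of at least $1/k$, which is bounded below by a constant $\varepsilon_0>0$.

Since $\delta_0^{-2\nu}=\delta^{-2\nu}(R/\delta)^{\nu/q}\le R\delta^{-2\nu-1}$, this context has $O(R^3\delta^{-2\nu-3})$ points. That is $O(R^{(3\gamma+2\nu)/(\gamma-1)})$ for finite $\gamma$, and $O(R^3)$ for $\gamma=\infty$. As gaps are nonincreasing in $R$, both lower bounds follow. ∎

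### B.4 Proof of Theorem 2

**Part 1.** List the points of $X$ and $T$ as $x_i$, and put $\tau_i=\operatorname{dist}(x_i,T)$. Let $G$ be the set of $\tau\in[0,R]$ such that every interval $J\ni\tau$ of positive length contains at most $4N|J|/R$ of the $\tau_i$. The weak maximal inequality on the line has constant two, so $|G|\ge R/2$. Define

$$\theta_i=\frac\pi2\,\frac{|G\cap[0,\tau_i]|}{|G|}.$$

Then $\theta_i=0$ on $T$, $\theta_i=\pi/2$ on $X\setminus X_R$, and $|\theta_i-\theta_j|\le\pi|x_i-x_j|/R$.

Fix $i$ and $L\ge1$. If some $j$ has $|x_i-x_j|\le L$ and $\theta_j\ne\theta_i$, then $[\tau_i-L,\tau_i+L]$ meets $G$. So there are at most $8NL/R$ such $j$. Summing over dyadic $L$,

$$\sum_j(\theta_i-\theta_j)^2\|K(x_i,x_j)\|\lesssim\sum_{L=1,2,4,\dots}\frac{NL}R\,\frac{L^2}{R^2}\,L^{-\lambda}\lesssim\frac N{R^3}.\tag{11}$$

Let $\mathcal Q(\mu)=\operatorname{Var}(\sum\mu_i\cdot Y_{x_i})$, so that $\mathcal Q(\mu)\ge\sigma^2|\mu|^2$. Let $\mu$ be the coefficient vector of $U-\mathbb E[U\mid Y_X]$. Put $\mu_i'=\mu_i\cos\theta_i$ and $\mu_i''=\mu_i\sin\theta_i$. Then

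$$\mathcal Q(\mu')+\mathcal Q(\mu'')-\mathcal Q(\mu)=\sum_{i,j}\big(\cos(\theta_i-\theta_j)-1\big)\mu_i^TK(x_i,x_j)\mu_j.$$

By (11) and the Schur test, the right side is at most $CNR^{-3}\mathcal Q(\mu)$. The vector $\mu'$ represents $U$ minus a linear function of $Y_{X_R}$. Therefore

$$\operatorname{Var}(U\mid Y_{X_R})\le\mathcal Q(\mu')\le(1+CN/R^3)\operatorname{Var}(U\mid Y_X),$$

which proves Part 1.

**Part 2.** The spectral density is continuous and nonzero. So whichever of $S_L,S_T$ is present is bounded below on an annulus $\mathcal A$. Choose $r_0>0$ and an open annulus $\mathcal A'\subset\mathbb R^{n-1}$, bounded away from zero, with $[-r_0,r_0]\times\mathcal A'\subset\mathcal A$. A Schwartz field $u$ with spectrum in $\mathcal A$ that obeys the constraint of the prior has $\|u\|_K\lesssim\|u\|_{L^2}$.

Let $\zeta=1_{[-3R,3R]}*\phi$, where $\phi$ is a real Schwartz function of integral one with spectrum in $[-r_0,r_0]$. Then $\|\zeta\|_{H^1}^2\lesssim R$. On $[0,2R]$, both $\zeta-1$ and $\zeta'$ are $O(R^{-2})$.

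We use the following fact. Linearly independent compactly supported distributions have Fourier transforms that are linearly independent on $\mathcal A'$, by analyticity. So we can prescribe the values of finitely many such real distributions on a real Schwartz function with spectrum in $\mathcal A'$.

*Curl-free case.* Fix a unit vector $y_1$. Choose such a function $\alpha$ with

$$\nabla\alpha(0)=\nabla\alpha(y_1)=0,\qquad\alpha(y_1)-\alpha(0)=1.$$

Put $u=\nabla(\zeta(t)\alpha(y))$, and consider the circulation around the rectangle $[0,2R]\times[0,y_1]$.

*Divergence-free case.* Choose such a function $\alpha$ with mean zero on the unit sphere and integral one over the unit ball. Averaging over $O(n-1)$ makes it radial, so that it vanishes on the sphere. Put $u=(\zeta\alpha,\,-\zeta'\nabla\Delta^{-1}\alpha)$, which is divergence-free. Consider the flux through the boundary of $[0,2R]\times\{|y|\le1\}$.

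In either case, let $\ell$ be the part of the boundary integral at $t=0$. Call the part at $t=2R$ the lid and the rest the wall. Then $\|u\|_K^2\lesssim R$, $|\ell(u)|\to1$, and $u=O(R^{-2})$ on the wall.

The full boundary integral of $F$ vanishes. Apply Lemma 2 to wall and lid, with $M=\lceil DR^3\rceil$ points each, and call the lists $X_0$ and $X_1$. For large $R\ge D\ge 1$, Lemmas 1 and 2 give

$$\operatorname{Var}(\ell\mid Y_{X_0})\gtrsim\frac1{R+MR^{-4}}\gtrsim\frac1R,\qquad\operatorname{Var}(\ell\mid Y_{X_0\cup X_1})\lesssim\frac{R^2}M\le\frac1{DR}.$$

The proof of Lemma 2 also gives a linear statistic $U$ of $M$ new observations in the closed unit ball with $\operatorname{Var}(U-\ell)\lesssim1/M$. The lid is further than $R$ from these targets. Hence, for large $D$,

$$\Gamma_R(U;X_0\cup X_1)\ge\tfrac12\log D-C.$$

Fix $D$ so that this exceeds $\varepsilon$. We have used $O(R^3)$ points, which proves Part 2.

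**Part 3.** After rescaling, the scalar spectral density is $a=e^{-|\xi|^2/2}$. Let $m=4j$ be large and put

$$P_m(\tau)=\sum_{i\le m}\frac{\tau^i}{i!},\qquad a_m=\frac1{P_m(|\xi|^2/2)}\ge a.$$

For $\tau\le j$, a Poisson tail bound gives $e^{-\tau}P_m(\tau)\ge1-e^j2^{-m}$. For $\tau>j$ we have $1/P_m(\tau)\le j!\,\tau^{-j}$. Together these give $\int(a_m-a)\lesssim e^{-cm}$.

So replacing $a$ by $a_m$ increases the covariance matrix of any $N$ noisy observations by at most a factor $1+CNe^{-cm}$, in the order of quadratic forms. The same holds for the conditional variances of $U$. It therefore suffices to treat $a_m$, with $m$ a large multiple of $\log N$.

The squared Hilbert norm for $a_m$ is a constant multiple of $\sum_{|\mathbf i|\le m}b_{\mathbf i}(u)^2$. Here $\mathbf i$ is a multi-index and

$$b_{\mathbf i}(u)=(2^{|\mathbf i|}\,\mathbf i!)^{-1/2}\|\partial^{\mathbf i}u\|_{L^2}.$$

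Convolve the indicator of the $R/2$-neighbourhood of $T$ with $m$ mollifiers of radius $R/(2m)$. The result $\chi$ takes values in $[0,1]$, equals one on $T$, and vanishes beyond distance $R$ from $T$. It satisfies $|\partial^{\mathbf j}\chi|\le(Cm/R)^{|\mathbf j|}$ for $|\mathbf j|\le m$. The Leibniz rule gives

$$b_{\mathbf i}(\chi u)\le\sum_{\mathbf j\le\mathbf i}\frac{(Cm^{3/2}/R)^{|\mathbf j|}}{\mathbf j!}\,b_{\mathbf i-\mathbf j}(u).$$

By Young's convolution inequality, $\|\chi u\|_X\le\exp(nCm^{3/2}/R)\|u\|_{X_R}$. Lemma 1 now bounds the gap of $\sum c_z\cdot F(z)$ by $nCm^{3/2}/R$. Adding target noise only reduces the gap, so $R=O(m^{3/2})$ suffices. ∎

### B.5 Proof of Theorem 3

We arrange for the distant observations to reveal a second derivative, whose conditional variance otherwise stays of order one. Write $x=(t,y,x')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. Let $R$ be large and put $\delta=R^{-1/6}$.

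**Step 1: A planar construction.** Consider the polygon

$$\Omega=\{(t,y):|t|<2R,\ \delta\operatorname{sgn}t<y<4\}.$$

Its boundary consists of a short *step* $\{t=0,\ |y|\le\delta\}$, two *lids* at $t=\pm2R$, and three horizontal edges.

Fix a smooth $\chi_0(t,y)$ that equals one on the disc of radius two and is supported in the disc of radius three. Fix a smooth $\chi_1(y)$ that equals one on $[-1/2,1/2]$ and is supported in $[-1,1]$. Put

$$\psi=\chi_0\cdot(y^3-3\delta^2y)-2\delta^3(1-\chi_0)\operatorname{sgn}(t)\,\kappa(t)\chi_1(y).$$

This function is smooth, and each of its squared Sobolev norms is $O(1+\delta^6R)=O(1)$. The cubic has critical points $\pm\delta$ with values $\mp2\delta^3$. Therefore $\nabla\psi=0$ on the two lower edges, including their endpoints. Near the top edge, $\psi$ vanishes.

**Step 2: The field and the statistic.** Let $B$ be the open unit ball of $\mathbb R^{n-2}$ and let $h\in C_c^\infty(B)$. If $n=2$, omit $x'$ and take $h=1$.

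*Curl-free case.* Take $h=1$ near zero, and put $u=\nabla(\psi h)$ and $f(y)=F_2(0,y,0)$. Consider the circulation along $\partial\Omega\times\{0\}$.

*Divergence-free case.* Take $\int h=1$, and put $u=h\cdot(\partial_y\psi,-\partial_t\psi,0)$ and $f(y)=\int_BF_1(0,y,x')\,dx'$. Consider the flux through $\partial(\Omega\times B)$.

In both cases $\|u\|_K\lesssim1$ by (1). Call the closure of the part of the boundary outside the step and the lids the *wall*. Then $u=0$ on the wall, and the statistics $f(\pm\delta)$ are supported there.

Since $\nu>2$, the process $f$ is twice continuously differentiable in mean square. Let $\ell=f''(0)$, which does not depend on $R$. We have $\ell(u)=\partial_y^3\psi(0,0)=6$. By Lemma 1, there is $\tau>0$ independent of $R$ such that $\operatorname{sd}(\ell\mid X_0)\ge\tau$ for every list $X_0$ in the wall.

**Step 3: The lids reveal the statistic.** Taylor's theorem gives

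$$\ell_\delta:=\frac3{2\delta^3}\Big(\delta f(\delta)+\delta f(-\delta)-\int_{-\delta}^\delta f\Big)\longrightarrow\ell\quad\text{in }L^2\text{ as }\delta\to0.$$

Up to sign, $\int_{-\delta}^\delta f$ is the contribution of the step to a boundary integral that vanishes. Hence $\ell_\delta$ is almost surely the integral of $F$ against a measure on the wall and the lids, of total variation $O(R\delta^{-3})=O(R^{3/2})$.

By Lemma 2, there are lists $X_0$ in the wall and $X_1$ in the lids, with $O(R^3)$ points, such that $\operatorname{sd}(\ell\mid X_0\cup X_1)\le\tau/10$ for all large $R$.

**Step 4: A single noisy target.** Using finite differences, Riemann sums and repeated observations, choose $\hat\ell=\sum_{j\le k}c_j\cdot Y_{z_j}$ with $\operatorname{sd}(\ell-\hat\ell)\le\tau/10$. This choice does not depend on $R$.

Lemma 3 with $M=1$ gives a target $z$ and a list $X$ of $O(R^3)$ points with $\Gamma_R(Y_z;X)\ge1/k$. Write $\Sigma_X=\operatorname{Cov}(F(z)\mid Y_X)$. By concavity of $\log\det$,

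$$\frac1k\le\frac12\log\frac{\det(\Sigma_{X_R}+\sigma^2I)}{\det(\Sigma_X+\sigma^2I)}\le\frac{\operatorname{tr}(\Sigma_{X_R}-\Sigma_X)}{2\sigma^2}=\frac{\mathbb E|m_X(z)-m_{X_R}(z)|^2}{2\sigma^2}.$$

Both quantities in the theorem are nonincreasing in $R$, so the claim follows. ∎

### B.6 Proof of Proposition 2

Write $F=\mathcal DA$, where $A$ is the potential and $\mathcal D$ is $\nabla$ or $\operatorname{div}$. Lemma 1 applies to the stacked field $(A,\mathcal DA)$, with

$$\|A\|_X^2=\|A\|_k^2+\sigma^{-2}\sum_{x\in X}\big(|A(x)|^2+|\mathcal DA(x)|^2\big).$$

Take the cutoff $\chi$ from Appendix B.2. Then $|\mathcal D(\chi A)-\chi\mathcal DA|\lesssim|A|/R$ at every point. This error is now controlled by the observation term itself. Together with Lemma 4, we get

$$\|\chi A\|_X\le(1+C/R)\|A\|_{X_R}.$$

As $\chi=1$ near the target, Lemma 1 shows that the gap is $O(1/R)$, uniformly in $X$. ∎
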